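\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large Social Interactions of Arbitrary Strength:\\ Root-$N$ Inference on Bounded-Degree Networks\\ with Fixed Effects and Any Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary choice games on sparse networks are usually estimated under a bound on the peer effect that makes the equilibrium unique. This paper allows any prespecified range for the peer effect. We study a logit game with group fixed effects, played once by $N$ individuals, and leave equilibrium selection unrestricted. The estimator simulates independent copies of a player's action from the actions of other players, and never solves the game. Suppose that groups have at least $s$ members, and that no set of at most $s$ players keeps more than a small constant share of its links inside. Under a rank condition, $s=(\log N)^7$ yields the rate of an oracle who observes beliefs. This rate is $\sqrt N$ when degrees are bounded. Confidence intervals need no bias correction, and latent clusters of groups are recovered exactly. A lower bound shows that in general $s$ must grow as a power of $\log N$.

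\bigskip
\noindent{\bf Keywords:} Bernoulli Factory, Classification, Cohesion, Incidental Parameters, Multiple Equilibria, Social Interactions

\medskip
\noindent{\bf JEL Classifications}: C31, C35, C38, C57.
\end{abstract}

\newpage

\section{Introduction}

Binary choice models with social interactions describe decisions, such as smoking or adopting a technology, whose payoff depends on the expected choices of friends. The data usually cover many schools or villages, with one friendship network in each and one choice per person. Lin, Shi and Zheng (2026, henceforth LSZ) add two kinds of heterogeneity to this model: a fixed effect for each group, and slopes that vary across latent clusters of groups. Their theory rests on two restrictions. The peer effect must be below four in absolute value, so that the equilibrium is unique. The number of groups must be proportional to the group size, so that a bootstrap can absorb the incidental parameter bias.

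The first restriction excludes a central prediction of the model, namely that similar communities can settle on different norms (Brock and Durlauf, 2001). It is also hard to drop. Without it a network can have a vast number of equilibria, and the parameters no longer determine a likelihood. Nor can beliefs be estimated in a first step. When degrees are bounded, a player's belief is measured by a bounded number of binary outcomes, and the measurement error enters a nonlinear function.

We replace both restrictions by one local condition. Groups must have at least $s$ members, and every set of at most $s$ players must send all but a small constant share of its links outside. Larger sets are unrestricted, so the network may consist of many separate communities, each coordinating on its own norm. Theorem \ref{thm:rate} shows that for peer effects in any given bounded range, and at every equilibrium that satisfies a rank condition, the estimation error is
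\[
O_p\big(\sqrt{d/N}\big)+O\big(d\,e^{-cs^{1/6}}\big),
\]
where $d$ is the order of the degrees. The degree may be a constant. With $s=(\log N)^7$ the second term is negligible. Theorems \ref{thm:inference} and \ref{thm:class} then give confidence intervals and consistent classification, even when the number of groups exceeds every power of the group size. Proposition \ref{prop:lower} shows that no estimator can replace the second term by $\exp(-Cs^2\log s)$ for large $C$.

The method starts from the equilibrium condition, which gives an equation in the choice probabilities that is free of fixed effects. The equation contains powers such as $P_j^2$, while the data contain only one draw with mean $P_j$. We use the equilibrium condition again to manufacture a second draw. We borrow the action of another member of $j$'s group and accept or reject it according to the actions of a few friends of the two. Some of those actions may already have been used, in which case they are manufactured in turn. The main work is to prove that this recursion dies out when there are no small cohesive sets, and that the resulting equation identifies the parameter globally.

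Our conditions do not nest those of LSZ. The admissible share of internal links falls quickly as the parameter space grows, and our constants are far from sharp. In particular, networks with only a handful of friends per person are not covered. The paper is theoretical and reports no simulations or application.

\subsection{Related literature}

The network game studied here is due to Lee, Li and Lin (2014) and Xu (2018). These papers, like Lin and Xu (2017), LSZ and Qi (2026), assume that best responses form a contraction. Multiple equilibria have been accommodated in other designs. Two-step estimators require the same equilibrium to be played repeatedly (Aguirregabiria and Mira, 2007), or by many observationally identical players (Leung, 2015). Menzel (2016) treats large games with aggregate interactions. Kojevnikov and Song (2023) allow arbitrary selection and heterogeneous beliefs, and obtain moment inequalities. Leung (2019) studies weakly dependent network games of complete information. Closest in its use of the equilibrium condition is Volpe (2026), who removes network effects by comparing finitely many types of agents and instruments mismeasured beliefs by splitting the network. In our setting every player can have her own belief, measured by boundedly many actions.

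In panel data, Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2026) develop higher-order corrections of the incidental parameter bias. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects. These methods use a likelihood indexed by the fixed effect, which is unavailable when selection is unrestricted.

Several of our tools are known. Pairwise comparison of logit odds goes back to the conditional logit (Chamberlain, 1980), and our exponential criterion resembles that of Vuffray, Misra, Lokhov and Chertkov (2016). Making new coins from old ones is the Bernoulli factory problem of Keane and O'Brien (1994). A single step of our recursion combines the Poisson estimator (Beskos, Papaspiliopoulos, Roberts and Fearnhead, 2006) with a rejection scheme like those of Dughmi, Hartline, Kleinberg and Niazadeh (2017) and Gon\c calves, \L atuszy\'nski and Roberts (2017). Huber (2019) discusses recursive factories. Those papers have an unlimited supply of each coin, whereas we have one toss. Our network condition is an averaged version of cohesion in the sense of Morris (2000).

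Section \ref{sec:model} presents the model and the algorithms. Section \ref{sec:theory} states the large sample results, and Section \ref{sec:conclusion} concludes. Proofs are in Appendices \ref{app:main} and \ref{app:lemmas}.

\section{Social Interactions Models}\label{sec:model}

Individuals $i\in[N]=\{1,\dots,N\}$ are divided into observed groups $g\in[G]$ of sizes $n_g$, and $g(i)$ is the group of $i$. The network is a nonnegative $N\times N$ matrix $W$ with zero diagonal and row sums at most one, such as a row-normalized friendship matrix. Write $\overline y_i=(Wy)_i$. Choices are
\[
Y_i=1\{\gamma_0\overline P_i+X_i'\beta_0+\mu_{g(i)}>\varepsilon_i\},
\]
where the private shocks $\varepsilon_i$ are i.i.d.\ with logistic distribution function $\Lambda$. The choice probabilities $P$ solve
\begin{equation}\label{eq:eq}
P_i=\Lambda(\gamma_0\overline P_i+X_i'\beta_0+\mu_{g(i)}),\qquad i\in[N].
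\end{equation}
The parameter is $\theta_0=(\gamma_0,\beta_0')'\in\mathbb R^p$. \emph{Any} solution of \eqref{eq:eq} may be played, stable or not. Its selection may depend on anything that is independent of the private shocks. We condition on $(X,W,\mu,P)$, so the $Y_i$ are independent Bernoulli$(P_i)$ variables. The researcher observes $(Y,X,W)$ and the groups.

The parameter space is $\Theta=\{\|\theta\|\le B\}$, where $B\ge1$ is arbitrary and also bounds $\|X_i\|$. Put $b=2B^2$. Then $|\gamma|\le b$ and $|(X_i-X_k)'\beta|\le b$ on $\Theta$.

\subsection{An Equation Free of Fixed Effects}

Let $H_{ik}=1\{g(i)=g(k)\}/n_{g(i)}$. For $y\in[0,1]^N$ define $Z_i(y)=(\overline y_i,X_i')'$, $Z_{ik}(y)=Z_i(y)-Z_k(y)$, and
\begin{equation}\label{eq:m}
m(y;\theta)=-\sum_{i,k}H_{ik}\,y_i(1-y_k)\,Z_{ik}(y)\exp\{-Z_{ik}(y)'\theta/2\}.
\end{equation}
Write $Z_{ik}=Z_{ik}(P)$ and $\sigma_i^2=P_i(1-P_i)$. For $i$ and $k$ in the same group, \eqref{eq:eq} gives
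\begin{equation}\label{eq:odds}
\frac{P_i}{1-P_i}=\frac{P_k}{1-P_k}\exp(Z_{ik}'\theta_0).
\end{equation}
Substituting this into \eqref{eq:m} and symmetrizing in $(i,k)$ yields
\begin{equation}\label{eq:sinh}
m(P;\theta)=\sum_{i,k}H_{ik}\sigma_i\sigma_kZ_{ik}\sinh\{Z_{ik}'(\theta-\theta_0)/2\}.
\end{equation}
Thus $m(P;\theta_0)=0$ at every equilibrium. The feasible version $m(Y;\theta_0)$ is biased, because it replaces $P_j^2$ by $Y_j^2=Y_j$.

\subsection{Copying an Action without Solving the Game}

Add a dummy player $0$ with $y_0=0$, and assign to her the missing mass of each row of $W$. A \emph{list from $v$} is a Poisson$(2b)$ number of independent draws from row $v$ of $W$. For such a list $\cL$ and $|t|\le b$, the Poisson generating function gives
\begin{equation}\label{eq:poisson}
\Pi_t(\cL):=\prod_{j\in\cL}\Big(\frac12+\frac{t\,y_j}{2b}\Big)\in[0,1],\qquad \E\,\Pi_t(\cL)=\exp(t\overline y_v-b).
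\end{equation}
We build random formulas, called \emph{gates}, from such draws. Each draw is a \emph{slot}, and the player drawn is its \emph{label}. Every slot has its own input in $[0,1]$. We write $y_j$ for the input of a slot labelled $j$, although two slots with the same label may later receive different inputs.

The \emph{root gate} at $i$ draws a \emph{donor} $k$ from row $i$ of $H$. It then draws lists $\cL$ from $i$ and $\cL'$ from $k$, and single labels $j$ and $j'$ from rows $i$ and $k$ of $W$. Its output is
\begin{equation}\label{eq:root}
\psi=-y_i(1-y_k)\begin{pmatrix}y_j-y_{j'}\\X_i-X_k\end{pmatrix}e^{2b-(X_i-X_k)'\beta/2}\,\Pi_{-\gamma/2}(\cL)\,\Pi_{\gamma/2}(\cL').
\end{equation}
By \eqref{eq:poisson}, the mean outputs of the $N$ root gates add up to $m(y;\theta)$. The output is affine in each input, so bias arises only when a label occurs twice. Algorithm \ref{alg:copy} supplies a substitute for the second occurrence.

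\begin{algorithm}[ht]
\caption{Copy Gate at Player $v$}\label{alg:copy}
\begin{enumerate}[label=\arabic*:,itemsep=2pt]
\item Set $\pi=e^{-7b}/2$. Draw $R\in\{1,2,\dots\}$, geometric with success probability $\pi$.
\item For each trial $r\le R$, draw a donor $k_r$ from row $v$ of $H$, then a list $\cL_r$ from $v$ and a list $\cL_r'$ from $k_r$. Let $O_r=1$ if both lists are empty, and $O_r=0$ otherwise.
\item Set $\alpha_R^1=\alpha_R^0=1$. For $r<R$ set
\[
\alpha_r^1=\frac{e^{(X_v-X_{k_r})'\beta-b}\,\Pi_\gamma(\cL_r)\Pi_{-\gamma}(\cL_r')-e^{-3b}O_r}{2(1-\pi)},\qquad
\alpha_r^0=\frac{e^{-3b}(1-O_r)}{2(1-\pi)}.
\]
\item \textbf{Output:}
$\displaystyle\varphi=\sum_{r\le R}y_{k_r}\alpha_r^1\prod_{l<r}\big\{1-y_{k_l}\alpha_l^1-(1-y_{k_l})\alpha_l^0\big\}$.
\end{enumerate}
\end{algorithm}

The numbers $\alpha_r^1$ and $\alpha_r^0$ lie in $[0,1]$. They are the probabilities of accepting a donor who chose one or zero, and $\varphi\in[0,1]$ is the probability that the first accepted donor chose one. Acceptance tilts the donor's odds by the factor in \eqref{eq:odds}. Consequently $\E\varphi=P_v$ when $y=P$ and $\theta=\theta_0$, whatever the fixed effect and the equilibrium (Lemma \ref{lem:copy}). Algorithm \ref{alg:circuit} applies this substitution recursively.

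\begin{algorithm}[ht]
\caption{Circuit $\cC_i$ with Budget $T$}\label{alg:circuit}
\begin{enumerate}[label=\arabic*:,itemsep=2pt]
\item Generation $0$ is one vertex, labelled $i$. Attach a root gate to it.
\item The vertices of generation $\ell+1$ are the slots of the gates attached in generation $\ell$. Order all vertices breadth first, and within a gate in the order drawn. A vertex is \emph{repeated} if its label is nonzero and belongs to an earlier vertex.
\item For $\ell=1,2,\dots$: if generations $0,\dots,\ell$ contain at most $T$ vertices in total, attach an independent copy gate, at its label, to each repeated vertex of generation $\ell$. Stop when no gate is attached.
\item \textbf{Output:} the value $\psi_{\cC_i}(y;\theta)$ of \eqref{eq:root}, where a slot with a gate takes that gate's output as its input, and any other slot reads the coordinate of $y$ given by its label.
\end{enumerate}
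\end{algorithm}

The circuit is drawn without reference to $Y$ or $\theta$. Let $|\cC_i|$ be its number of vertices. If $|\cC_i|\le T$, then no action is read twice.

\subsection{Estimation and Classification with Latent Structures}

Our estimating function is
\[
M(y;\theta)=\sum_{i\in[N]}\E_{\cC_i}\psi_{\cC_i}(y;\theta),
\]
where the expectation is over the circuit only. The estimator $\widehat\theta$ is any point of $\Theta$ such that
\begin{equation}\label{eq:est}
(\theta-\widehat\theta)'M(Y;\widehat\theta)\ge0\quad\text{for all }\theta\in\Theta.
\end{equation}
A solution exists by Brouwer's theorem. In the interior of $\Theta$, \eqref{eq:est} means $M(Y;\widehat\theta)=0$.

When links stay within groups, $M=\sum_gM_g$, where $M_g$ uses only the data of group $g$. We can then allow a latent structure as in LSZ. Group $g$ has its own slope $\theta_{g0}$, which takes one of $K_0$ distinct fixed values, and both $K_0$ and the memberships are unknown. The procedure has three steps.

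\medskip
\noindent\underline{1. Group estimates:} solve \eqref{eq:est} with $M_g$ in place of $M$ to obtain $\widetilde\theta_g$.

\medskip
\noindent\underline{2. Classification:} join $g$ and $g'$ if $\|\widetilde\theta_g-\widetilde\theta_{g'}\|\le\tau_N$, and take the connected components as clusters. The threshold $\tau_N$ is given in Theorem \ref{thm:class}.

\medskip
\noindent\underline{3. Pooling:} solve \eqref{eq:est} within each cluster.

\section{Large Sample Theory}\label{sec:theory}

Limits are taken as $N\to\infty$ along arbitrary sequences of networks, parameters and equilibria, with the constants below held fixed. The results are therefore uniform. Let $\omega$ be the largest entry of $W$ and $H$. In a $d$-regular network with groups larger than $d$, $\omega=1/d$. Define
\[
J(y)=\frac12\sum_{i,k}H_{ik}Z_{ik}(y)Z_{ik}(y)',\qquad J=J(P),\qquad\|u\|_J^2=u'Ju.
\]
The matrix $J$ is the within-group sum of squares of $(\overline P_i,X_i')'$. Up to constants, it is the information in a fixed effects logit regression that treats beliefs as observed regressors.

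\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}[label=(\roman*),font=\upshape,itemsep=0pt]
\item $\|\theta_0\|\le B/2$, $\max_i\|X_i\|\le B$ and $\max_g|\mu_g|\le B$.
\item The column sums of $W$ are at most $B$.
\item For an integer $s$, $\min_gn_g\ge s$ and
\[
\sum_{i,j\in S}W_{ij}\le\eta|S|\quad\text{for all }S\subset[N]\text{ with }|S|\le s.
\]
The budget is $T=\lfloor s^{1/3}\rfloor$.
\item $\lambda_{\min}(J)\ge\kappa\omega N$ for a constant $\kappa>0$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) correspond to conditions of LSZ, without the requirement $|\gamma_0|<4$. Part (iii) is the new condition. Every network satisfies it with $s=\lfloor\eta/\omega\rfloor$. It also holds with \emph{bounded} degrees. Take a row-normalized undirected network with degrees at least $4/\eta$ and no cycle shorter than $2\log_2s+3$. A set $S$ of at most $s$ nodes spans at most $2|S|$ edges, since otherwise it would contain a subgraph of minimum degree three, and hence a short cycle. So (iii) holds. For $s=(\log N)^7$ this requires girth of order $\log\log N$ only.

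Part (iii) does not restore uniqueness. Suppose that the players are divided into communities and each sends at least three quarters of her links to her own. Let $\gamma_0=20$, $\mu_g=-10$ and $|X_i'\beta_0|\le1$. Assign to each community one of the intervals $[0,0.1]$ and $[0.9,1]$. Best responses preserve the resulting box, so each assignment supports an equilibrium. Under (iii), communities can have size polylogarithmic in $N$, which gives $2^{N/(\log N)^{O(1)}}$ equilibria.

\subsection{The Rank Condition}

Part (iv) says that beliefs are not collinear with covariates and group dummies. With random covariates it holds at all equilibria at once, with a constant that does not depend on the degree.

\begin{proposition}\label{prop:rank}
Suppose Assumption \ref{as:main}(i)--(ii) holds. Consider a group whose block $W_g$ has unit row sums and satisfies $\|(I-H_g)W_g\|_F^2\ge c_0\omega n_g$. Let its covariates be i.i.d.\ given $W$, with variance matrix at least $c_0I$, and let $\|\beta_0\|\ge c_0>0$. There is $\kappa>0$, depending only on $(B,p,c_0)$, with the following property. For each $q\ge1$, with probability at least $1-C_q(\omega n_g)^{-q}$ over the covariates, the group's contribution $J_g$ to $J$ satisfies
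\[
\lambda_{\min}(J_g)\ge\kappa\omega n_g\quad\text{for all $|\mu_g|\le B$ and all equilibria.}
\]
\end{proposition}

For a $d$-regular group, $\|(I-H_g)W_g\|_F^2=n_g/d-1$. If all groups satisfy the hypotheses and $\omega\min_gn_g\to\infty$, Markov's inequality gives part (iv), with $\kappa/2$, with probability approaching one (w.p.a.1).

\subsection{Inference for the Model with Homogeneous Slopes}

\begin{theorem}\label{thm:rate}
For every $(B,\kappa,p)$ there are positive constants $\eta,s_0,c,C$ such that the following holds under Assumption \ref{as:main} with $s\ge s_0$.
\begin{enumerate}[label=(\alph*),font=\upshape]
\item If $\omega N\to\infty$, then uniformly over the solutions of \eqref{eq:est},
\[
\|\widehat\theta-\theta_0\|\le O_p\big((\omega N)^{-1/2}\big)+C\omega^{-1}\exp(-cs^{1/6}).
\]
\item If $s\ge(\log N)^7$ and $\omega N\ge(\log N)^{10}$, then w.p.a.1 $\widehat\theta$ is the unique zero of $M(Y;\cdot)$ in $\Theta$, and
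\[
J^{1/2}(\widehat\theta-\theta_0)=O_p(1).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:rate} is our main result. It allows a single group, and it allows links across groups. By part (a) with $s=\lfloor\eta/\omega\rfloor$, the estimator is consistent as soon as $\omega\to0$, however slowly, with no separate condition on cohesion. By part (b) it attains the oracle rate in every direction. When degrees are bounded, that rate is $\sqrt N$.

For standard errors we return to the setting of many independent groups.

\begin{assumption}\label{as:groups}
Links stay within groups, $\max_gn_g\le N/(\log N)^{10}$, and $\max_g\tr(J^{-1}J_g)\to0$.
\end{assumption}

Let $V=\Var M(Y;\theta_0)$ and $\widehat A=\partial M(Y;\widehat\theta)/\partial\theta'$. For $\lambda\ge0$ define
\[
\widehat\Sigma_\lambda=\widehat A^{-1}\Big\{\sum_gM_g(Y;\widehat\theta)M_g(Y;\widehat\theta)'+\lambda J(Y)\Big\}(\widehat A^{-1})'.
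\]

\begin{theorem}\label{thm:inference}
Suppose the conditions of Theorem \ref{thm:rate}(b) and Assumption \ref{as:groups} hold. Let $a\ne0$ be nonrandom.
\begin{enumerate}[label=(\alph*),font=\upshape]
\item If $V\ge c_0J$ for some constant $c_0>0$, then
$(a'\widehat\Sigma_0a)^{-1/2}a'(\widehat\theta-\theta_0)\stackrel d\to\mathcal N(0,1)$.
\item With no condition on $V$, for every fixed $\lambda>0$ the interval
$a'\widehat\theta\pm z_{1-\alpha/2}(a'\widehat\Sigma_\lambda a)^{1/2}$
has asymptotic coverage at least $1-\alpha$.
\end{enumerate}
\end{theorem}

The limit is centered at zero. If groups have size $n$ and $s$ is proportional to $n$, the number of groups may be as large as $\exp(cn^{1/7})$, compared with $O(n)$ in LSZ.

In practice $M$ is computed by drawing $N_{\rm sim}$ circuits per individual and holding them fixed as $\theta$ varies. A circuit has bounded expected size. Theorems \ref{thm:rate} and \ref{thm:inference} remain valid if $\omega N_{\rm sim}\to\infty$; see Appendix \ref{app:inference}.

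\subsection{Classification Consistency}

\begin{theorem}\label{thm:class}
In the model with a latent structure, suppose that links stay within groups and $\lambda_{\min}(J_g)\ge\kappa\omega n_g$ for all $g$. Let Assumption \ref{as:main}(i)--(iii) hold for every $\theta_{g0}$, with $\eta$ as in Theorem \ref{thm:rate} and $s\ge(\log N)^7$. If
\[
\tau_N:=\Big(\frac{\log N}{\omega^2\min_gn_g}\Big)^{1/4}\to0,
\]
then w.p.a.1 Step 2 recovers $K_0$ and all memberships. Hence the conclusions of Theorem \ref{thm:inference} hold after classification for each cluster that satisfies its conditions.
\end{theorem}

With bounded degrees, the condition $\tau_N\to0$ holds automatically.

\subsection{Why Small Cohesive Sets Must Be Excluded}

The next result uses models without covariates. Two values of $\gamma$ are \emph{observationally equivalent} if they give the same law of $Y$ under suitable distributions of the fixed effects and the selected equilibrium.

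\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}[label=(\alph*),font=\upshape]
\item Let the network consist of disjoint pairs of mutual friends, with at least two pairs in each group. For every $\gamma_0>4$, all $\gamma$ near $\gamma_0$ are observationally equivalent, although $J$ is of order $N$ w.p.a.1.
\item Let each group have $n\ge2$ leaders with no links, and $n$ followers who put weight $1/n$ on each leader. There is an absolute constant $C$ such that, for every $G$, all $\gamma$ with
\[
|\gamma-1|\le\exp(-Cn^2\log n)
\]
are observationally equivalent, with fixed effects in $[-1,1]$.
\end{enumerate}
\end{proposition}

Part (a) shows that large groups alone do not suffice. The design in part (b) satisfies Assumption \ref{as:main} with $B=4$ and $s=\lfloor\eta n\rfloor$. Under that assumption, therefore, an estimator can converge uniformly at a polynomial rate only if $s^2\log s$ is at least of order $\log N$. The condition on $s$ in Theorem \ref{thm:rate}(b) is sharp up to the power of the logarithm.

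\section{Conclusion}\label{sec:conclusion}

Peer effects of any given strength can be estimated at the oracle rate from one play of a network game, with group fixed effects, latent clusters and unrestricted equilibrium selection. Apart from a rank condition and the usual bounds, it suffices that groups and cohesive sets have at least polylogarithmic size. The exact power of the logarithm remains open, as does the best dependence of $\eta$ on the strength of the interactions.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{\centering Appendices}

Appendix \ref{app:main} derives the main results from two lemmas, which Appendix \ref{app:lemmas} proves. The constants $C$ and $c$ may depend on $(B,\kappa,p)$, on $c_0$, and on the order of a moment or derivative. They do not depend on $\eta$, $s$ or the network. We write $\|\cdot\|$ for Euclidean and operator norms, $\nabla$ for the Jacobian in $\theta$, and $\partial^q$ for any partial derivative in $\theta$ of order $q$. The difference $\Delta_jf$ is the change in $f$ when $y_j$ moves from $0$ to $1$. Assumption \ref{as:main}(i)--(ii) gives $c\le P_i\le1-c$, $\|W\|\le\sqrt B$, and $\|W\|_F^2,\|H\|_F^2\le\omega N$.

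We use three standard facts. First, for independent Bernoulli variables and $q\ge2$, Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies
\begin{equation}\tag{F1}\label{F1}
\|f(Y)-\E f(Y)\|_{L^q}\le C\Big\|\Big(\sum_j(\Delta_jf(Y))^2\Big)^{1/2}\Big\|_{L^q}.
\end{equation}
In particular, for a nonrandom matrix $A$, the $L^4$ norm of $\|A(Y-P)\|$ is at most $C\|A\|_F$. Second, if $(\xi_i,\zeta_i)$ are independent, bounded, centered pairs, the Hanson--Wright inequality gives
\begin{equation}\tag{F2}\label{F2}
\|\xi'A\zeta-\E\,\xi'A\zeta\|_{L^q}\le C\|A\|_F.
\end{equation}
Third, for a smooth random function $f$ on a ball in $\mathbb R^k$, Sobolev's and Minkowski's inequalities give
\begin{equation}\tag{F3}\label{F3}
\big\|\sup_\theta|f(\theta)|\big\|_{L^q}\le C\max_{l\le k}\sup_\theta\|\partial^lf(\theta)\|_{L^q}.
\end{equation}

\section{Proofs of Main Results}\label{app:main}

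\subsection{Proof of Proposition \ref{prop:rank}}

Drop the subscript $g$ and put $H^\perp=I-H$. Outside an event of probability $Cn^{-q}$, we have $X'H^\perp X\ge(c_0n/2)I$. Fix any $\mu$ and any equilibrium. Regress $WP$ on a constant and $X$, so that $WP=\zeta_0\mathbf1+X\zeta+e$. Then $|\zeta_0|+\|\zeta\|\le C$. For $u=(u_1,u_2')'$,
\[
u'Ju=u_1^2\|e\|^2+\|H^\perp X(u_2+u_1\zeta)\|^2\ge c\min(\|e\|^2,n)\|u\|^2.
\]
It suffices to show that $\|e\|^2\ge c\omega n$.

Put $\widetilde\mu=\mu+\gamma_0\zeta_0$, $\widetilde\beta=\beta_0+\gamma_0\zeta$ and $f_i=\Lambda(\widetilde\mu+X_i'\widetilde\beta)$. Equation \eqref{eq:eq} gives $\|P-f\|\le C\|e\|$. Since $e=H^\perp WP-H^\perp X\zeta$,
\[
\|H^\perp Wf-H^\perp X\zeta\|\le C\|e\|.
\]
Now treat $(\widetilde\mu,\widetilde\beta)$ as a nonrandom parameter in a bounded ball, and let $\Xi$ be the supremum over that ball of
\[
\big|\|H^\perp Wf\|^2-\Var(f_1)\|H^\perp W\|_F^2\big|+\|X'H^\perp Wf\|.
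\]
Both $f$ and $X$ can be centered here, because $H^\perp W\mathbf1=H^\perp\mathbf1=0$. Also $\tr(H^\perp W)=-1$ and $\omega n\ge1$. So \eqref{F2} and \eqref{F3} give $\|\Xi\|_{L^{2q}}\le C\sqrt{\omega n}$. Since $\Var(f_1)\ge c\|\widetilde\beta\|^2$ and $\|\widetilde\beta\|+B\|\zeta\|\ge c_0$, expanding the square gives
\[
C\|e\|^2\ge c\omega n\|\widetilde\beta\|^2+cn\|\zeta\|^2-C\Xi\ge c'\omega n-C\Xi.
\]
The variable $\Xi$ depends on neither $\mu$ nor the equilibrium. Markov's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\rho=4\sqrt{\eta B}$, and let $\delta=C\rho^{1/4}$ be the constant in Lemma \ref{lem:depth}. Thus $\delta\to0$ as $\eta\to0$. All lemmas assume Assumption \ref{as:main}(i)--(iii), with $\eta$ sufficiently small and $s\ge s_0:=\rho^{-16}$. They use $\omega$ only as an upper bound on the entries of $W$ and $H$. When links stay within groups, they therefore apply to one group, with $(n_g,J_g)$ in place of $(N,J)$. Define
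\[
\cR=M-m,\qquad\nu(\theta)=M(Y;\theta)-\E M(Y;\theta),\qquad\|u\|_*^2=\|u\|_J^2+\omega N\|u\|^2.
\]

\begin{lemma}\label{lem:bias}
For each fixed $q\ge0$, uniformly in $\theta\in\Theta$:
\begin{enumerate}[label=(\alph*),font=\upshape,itemsep=0pt]
\item $\|\cR(P;\theta)\|\le C\sqrt{\delta\omega N}\,\|\theta-\theta_0\|_J$;
\item $\|\partial^q\{\E M(Y;\theta)-M(P;\theta)\}\|\le CN\exp(-cs^{1/6})$;
\item $\sum_j\sup_y\|\Delta_j\partial^q\cR(y;\theta)\|^2\le C\omega N$;
\item $\sup_y\|\partial^q\cR(y;\theta)\|\le CN(\omega t^q+e^{-c\sqrt t})$ for every integer $1\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fluct}
For nonrandom $u,v\in\mathbb R^p$,
\begin{gather*}
\|u'\nu(\theta_0)\|_{L^4}+\|(u'J(Y)u)^{1/2}\|_{L^4}\le C\|u\|_*,\\
\big\|\sup_\theta|u'\nabla\nu(\theta)v|\big\|_{L^2}\le C\big(\|u\|\|v\|_*+\|v\|\|u\|_*\big).
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
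Part (a). Write $h=\theta-\theta_0$. The rank condition gives $\|h\|\le\|h\|_J/\sqrt{\kappa\omega N}$. By \eqref{eq:sinh}, $h'm(P;\theta)\ge\min_i\sigma_i^2\,\|h\|_J^2$. By Lemma \ref{lem:bias}(a), $|h'\cR(P;\theta)|\le C\sqrt\delta\,\|h\|_J^2$. We fix $\eta$ so small that
\begin{equation}\label{eq:monotone}
h'M(P;\theta)\ge c\|h\|_J^2\quad\text{for all }\theta\in\Theta.
\end{equation}
Lemma \ref{lem:fluct} and the rank condition give
\begin{equation}\label{eq:nu}
J^{-1/2}\nu(\theta_0)=O_p(1),\qquad\sup_\theta\|J^{-1/2}\nabla\nu(\theta)J^{-1/2}\|=O_p\big((\omega N)^{-1/2}\big).
\end{equation}
Combining these with Lemma \ref{lem:bias}(b), uniformly on $\Theta$,
\[
h'M(Y;\theta)\ge\{c-o_p(1)\}\|h\|_J^2-\big\{O_p(1)+C\sqrt{N/\omega}\,e^{-cs^{1/6}}\big\}\|h\|_J.
\]
The left side is nonpositive at every solution of \eqref{eq:est}. Hence
\begin{equation}\label{eq:Jrate}
\|\widehat\theta-\theta_0\|_J\le O_p(1)+C\sqrt{N/\omega}\,e^{-cs^{1/6}}.
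\end{equation}
Dividing by $\sqrt{\kappa\omega N}$ proves (a).

Part (b). Now $e^{-cs^{1/6}}$ is smaller than every power of $1/N$, and $\omega\ge1/N$. So \eqref{eq:Jrate} is $O_p(1)$, and w.p.a.1 all solutions are interior zeros. By \eqref{eq:sinh} and Lemma \ref{lem:bias}(a), $M(P;\theta_0)=0$. The same two results and \eqref{eq:monotone} show that $A=\nabla M(P;\theta_0)$ satisfies
\begin{equation}\label{eq:A}
A+A'\ge cJ,\qquad\|J^{-1/2}AJ^{-1/2}\|\le C.
\end{equation}
For each fixed $L$, we claim that
\begin{equation}\label{eq:jac}
\sup_{\|h\|_J\le L}\|J^{-1/2}\{\nabla M(Y;\theta)-A\}J^{-1/2}\|=o_p(1).
\end{equation}
By \eqref{eq:nu} and Lemma \ref{lem:bias}(b), we may replace $Y$ by $P$. After the normalization in \eqref{eq:jac}, $\nabla m(P;\cdot)$ changes by $O(\|h\|)$ between $\theta_0$ and $\theta$, by \eqref{eq:sinh}. Lemma \ref{lem:bias}(d), with $q=2$ and $t=\lfloor(\log N)^{7/3}\rfloor$, shows that $\nabla\cR(P;\cdot)$ changes by $O(\|h\|(\log N)^{14/3})$. Since $\|h\|=O((\log N)^{-5})$, the claim follows.

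Thus w.p.a.1 $M(Y;\cdot)$ is strictly monotone on $\{\|h\|_J\le L\}$. For large $L$ this ellipsoid contains all zeros with probability arbitrarily close to one, which proves uniqueness. Integrating the Jacobian from $\theta_0$ to $\widehat\theta$ also gives
\begin{equation}\label{eq:linear}
J^{1/2}\{\widehat\theta-\theta_0+A^{-1}\nu(\theta_0)\}=o_p(1).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm:inference}}\label{app:inference}

Put $w_g=\tr(J^{-1}J_g)+n_g/N$. Then $\sum_gw_g=p+1$ and $\sum_gw_g^2\to0$. Let $\nu_g$ be the centered version of $M_g(Y;\cdot)$. The vectors $U_g=J^{-1/2}\nu_g(\theta_0)$ are independent and centered. Lemma \ref{lem:fluct} for group $g$ gives $\E\|U_g\|^4\le Cw_g^2$. Therefore
\[
\sum_gU_gU_g'=J^{-1/2}VJ^{-1/2}+o_p(1).
\]
Differentiating \eqref{eq:m}, and using Lemma \ref{lem:bias}(d) with $q=1$,
\[
\sup_\theta\|J^{-1/2}\nabla M_g(Y;\theta)J^{-1/2}\|\le C\tr\{J^{-1}J_g(Y)\}+C(n_g/N)(\log N)^{7/3}.
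\]
The trace has second moment at most $Cw_g^2$ by Lemma \ref{lem:fluct}, so the squares of the right side sum to $o_p(1)$. Together with Theorem \ref{thm:rate}(b) and Lemma \ref{lem:bias}(b), this gives
\[
\sum_g\|J^{-1/2}M_g(Y;\widehat\theta)-U_g\|^2=o_p(1).
\]

Let $u=(A^{-1})'a$, and rescale $a$ so that $\|u\|_J=1$. By \eqref{eq:A}, $\|J^{-1/2}a\|\le C$. Lemma \ref{lem:fluct} gives $V\le CJ$ and $J^{-1/2}J(Y)J^{-1/2}=O_p(1)$. Then \eqref{eq:jac} and \eqref{eq:linear} imply
\[
a'(\widehat\theta-\theta_0)=-\sum_gu'J^{1/2}U_g+o_p(1),\qquad a'\widehat\Sigma_\lambda a=u'Vu+\lambda u'J(Y)u+o_p(1).
\]
Pass to a subsequence along which $u'Vu\to v$. By Lyapunov's theorem, or Chebyshev's inequality if $v=0$, the sum converges in law to $\mathcal N(0,v)$. In part (a) we have $v\ge c_0$, and the result follows. For part (b), let $Z$ have rows $Z_i(P)'$. Then
\[
u'J(Y)u\ge1+2u_1\,u'Z'(I-H)W(Y-P)=1+O_p(\|u\|)=1+o_p(1).
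\]
Thus $a'\widehat\Sigma_\lambda a\ge v+\lambda+o_p(1)$, which proves (b).\qed

\medskip
Finally consider simulation. Given $Y$, the simulation error in $M$ is a sum of independent centered terms. By \eqref{eq:deriv}, Lemma \ref{lem:size} and \eqref{F3}, the suprema over $\Theta$ of this error and of its Jacobian have second moments at most $CN/N_{\rm sim}$. For $M_g$ the bound is $Cn_g/N_{\rm sim}$. If $\omega N_{\rm sim}\to\infty$, these errors add $o_p(1)$ to each normalized quantity in the last two proofs.

\subsection{Proof of Theorem \ref{thm:class}}

The derivatives of $m$ in each $y_j$ are bounded, because $W$ and $H$ have bounded column sums. With Lemma \ref{lem:bias}(c), this gives $\sum_j\sup_y\|\Delta_jM_g\|^2\le Cn_g$. Lemma \ref{lem:bias}(d) with $t=1$ gives $\|\nabla M_g\|\le Cn_g$. Apply McDiarmid's inequality to each group on a $1/N$-net of $\Theta$. By a union bound, w.p.a.1,
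\[
\sup_\theta\|\nu_g(\theta)\|\le C\sqrt{n_g\log N}\quad\text{for all }g.
\]
On this event put $h=\widetilde\theta_g-\theta_{g0}$. Inequality \eqref{eq:monotone} and Lemma \ref{lem:bias}(b), both for group $g$, give
\[
0\ge h'M_g(Y;\widetilde\theta_g)\ge c\omega n_g\|h\|^2-C\|h\|\sqrt{n_g\log N}.
\]
Hence $\max_g\|\widetilde\theta_g-\theta_{g0}\|\le C\tau_N^2$. For large $N$, two groups are then joined exactly when their slopes agree, and Step 3 coincides with estimation under known memberships.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

Part (a). Take $\mu_g=-\gamma/2$. The symmetric equilibria of a pair solve $x=\Lambda(\gamma(x-1/2))$. For $\gamma>4$ the solutions are $1/2$ and $1/2\pm a(\gamma)$, with $a$ positive and continuous. Independently across pairs, select each outer solution with probability $w/2$. The law of a pair's choices depends only on $\E x=1/2$ and $\Var(x)=wa(\gamma)^2$. Start from $w=1/2$ at $\gamma_0$, and adjust $w$ to keep the variance constant. Beliefs vary independently across pairs, so $J$ is of order $N$ w.p.a.1.

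Part (b). Leaders choose one with probability $x=\Lambda(\mu)\in\mathcal I=[\Lambda(-1),\Lambda(1)]$. Followers do so with probability $f_\gamma(x)=xe^{\gamma x}/(1-x+xe^{\gamma x})$. Note that $J_g=nx^2/2$. The law of a group's choices is determined by the mean of
\[
v_\gamma(x)=\big(x^jf_\gamma(x)^k:\ 0\le j,k\le n,\ (j,k)\ne(0,0)\big)\in\mathbb R^D,\qquad D=n^2+2n.
\]
We claim that for each unit vector $u$ and each real $u_0$,
\begin{equation}\label{eq:width}
\sup_{\mathcal I}|u_0+u'v_1|\ge w:=\exp(-Cn^2\log n).
\end{equation}
Write $u_0+u'v_1(x)=Q(x,f_1(x))$, and define the polynomial
\[
F(x,z)=(1-x+xz)^n\,Q\Big(x,\frac{xz}{1-x+xz}\Big),
\]
which has degree at most $3n$. Let $\|F\|$ be its maximum modulus on the unit bidisk. On $[1/3,2/3]^2$ the maximum of $|Q|$ is at least $C^{-n}$, because $\|u\|=1$. It is at most $C^n\|F\|$, by the inverse substitution $z=f(1-x)/\{x(1-f)\}$. So $\|F\|\ge C^{-n}$.

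Coman and Poletsky (2003) prove that a polynomial of degree at most $k\ge2$ satisfies
\[
\|F\|\le\exp(Ck^2\log k)\sup_{|x|\le1}|F(x,e^x)|.
\]
The entire function $\phi(x)=F(x,e^x)/\|F\|$ is bounded by $C^n$ on $|x|\le2$. The two-constants theorem, on this disk slit along $\mathcal I$, gives $\sup_{|x|\le1}|\phi|\le C^n(\sup_{\mathcal I}|\phi|)^c$. These inequalities prove \eqref{eq:width}.

Thus the convex hull of $v_1(\mathcal I)$ has width at least $2w$ in every direction. By John's theorem it contains a ball of radius $w/D$. Also $\sup_{\mathcal I}\|v_\gamma-v_1\|\le Cn^2|\gamma-1|$. When this is below $w/D$, a comparison of support functions puts the center of the ball in the convex hull of $v_\gamma(\mathcal I)$. Each such $\gamma$ therefore has a distribution of $\mu$ that generates the same law. Draw the $\mu_g$ independently from it.\qed

\section{Proofs of Lemmas}\label{app:lemmas}

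\subsection{Gates and Random Walks}

A gate is affine in each of its inputs, so a circuit is affine in each value that it reads. Its output is bounded by $C$. Moreover,
\begin{equation}\label{eq:deriv}
\|\partial^q\psi_\cC(y;\theta)\|\le C|\cC|^q\quad\text{on }[0,1]^N\times\Theta.
\end{equation}
To see this, give each list slot its own copy of $\gamma$, ranging over $[-b,b]$. Treat the factor $e^{(X_v-X_{k_r})'\beta-b}$ of each trial as a separate variable in $[e^{-2b},1]$. The output is affine in each of these variables and bounded on the product of their ranges. Its mixed partial derivatives of any fixed order are therefore bounded. There are at most $|\cC|$ such variables, and the remaining factor in \eqref{eq:root} has bounded derivatives. The chain rule gives \eqref{eq:deriv}.

\begin{lemma}\label{lem:copy}
Let $\widetilde P_v(\theta)$ be the mean output of a copy gate at $v$ whose slots read $P$. Then $\|\widetilde P(\theta)-P\|\le C\|\theta-\theta_0\|_J$.
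\end{lemma}

\begin{proof}
View the gate as an infinite sequence of i.i.d.\ trials. Each is final with probability $\pi$, in which case $\alpha^1=\alpha^0=1$. All terms of $\varphi$ after the first final trial vanish. Both lists are empty with probability $e^{-4b}$. Given the donor $k$, \eqref{eq:poisson} and the choice of $\pi$ give
\[
\E\alpha^1=\tfrac12e^{-3b}\exp(Z_{vk}'\theta),\qquad\E\alpha^0=\tfrac12e^{-3b}.
\]
Summing a geometric series and using \eqref{eq:odds}, with $h=\theta-\theta_0$,
\[
\frac{\widetilde P_v}{1-\widetilde P_v}=\frac{\sum_kH_{vk}P_ke^{Z_{vk}'\theta}}{\sum_kH_{vk}(1-P_k)}=\frac{P_v}{1-P_v}\cdot\frac{\sum_kH_{vk}(1-P_k)e^{Z_{vk}'h}}{\sum_kH_{vk}(1-P_k)}.
\]
Since $Z_{vk}'h$ is bounded, $|\widetilde P_v-P_v|\le C\sum_kH_{vk}|Z_{vk}'h|$. Square, apply Jensen's inequality, and sum over $v$.
\end{proof}

The next lemma uses standard arguments that pass from expansion to the decay of random walks; compare Goel, Montenegro and Tetali (2006).

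\begin{lemma}\label{lem:walk}
If $|S|\le s$, the principal submatrix $W_{SS}$ has norm at most $\rho$. Every entry of a product of at least $k$ factors from $\{W,H\}$ is at most $h_k:=\rho^k+Cs^{-1/2}$.
\end{lemma}

\begin{proof}
Let $x\ge0$ be supported on $S$, and put $S_t=\{i:x_i>t\}$. Then
\[
x'Wx=\int_0^\infty\!\!\int_0^\infty\mathbf1_{S_t}'W\mathbf1_{S_u}\,dt\,du.
\]
For $t<u$, both $\mathbf1_{S_t}'W\mathbf1_{S_u}$ and $\mathbf1_{S_u}'W\mathbf1_{S_t}$ are at most $\min(\eta|S_t|,B|S_u|)$. Use the first bound when $u\le t\sqrt{B/\eta}$, and the second otherwise. Since $\int t|S_t|\,dt=\|x\|^2/2$, we obtain $x'Wx\le2\sqrt{\eta B}\|x\|^2$. By nonnegativity, $\|W_{SS}\|\le\|W_{SS}+W_{SS}'\|\le\rho$.

Next let $x\ge0$ have sum at most one. Let $S$ index the $\lfloor s/2\rfloor$ largest coordinates of $x$ together with those of $W'x$. Off $S$, each of the two vectors has norm at most $\sqrt{2/s}$. Hence $\|W'x\|\le\rho\|x\|+Cs^{-1/2}$. Also $\|Hx\|\le s^{-1/2}$. Iterate from a coordinate vector, using $\rho\le1/2$.
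\end{proof}

\subsection{The Recursion Dies Out}

The \emph{anchor} of a slot is the vertex from whose label it is drawn, by one step of $W$ or $H$. This is either its parent or the donor of its trial. Anchors precede their slots.

\begin{lemma}\label{lem:size}
For each fixed $q\ge0$, each $i$, and each integer $1\le t\le T$,
\[
\E\big[|\cC_i|^q1\{|\cC_i|>t\}\big]\le Ce^{-c\sqrt t}.
\]
\end{lemma}

\begin{proof}
We first treat $q=0$, and may assume that $t$ is large. Let $x_v(\tau)$ count the vertices labelled $v\in[N]$ among the first $\tau$. Let $\Phi_\tau=\sum_v\binom{x_v(\tau)}2$.

\emph{Step 1: a large circuit needs many coincidences.} Let $\xi_0$ be the number of slots of the root gate. Let $\xi_1,\xi_2,\dots$ be those of the successive copy gates, extended to an infinite i.i.d.\ sequence. All have an exponential moment. At most $\Phi_t$ of the first $t$ vertices are repeated, so $|\cC_i|>t$ implies $\xi_0+\dots+\xi_{\Phi_t}\ge t$. Put $c_1=1/(2\E\xi_1)\le1/2$. Chernoff's bound gives
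\[
\Pr(|\cC_i|>t,\ \Phi_t\le c_1t)\le Ce^{-ct}.
\]

\emph{Step 2: counting the draws from each label.} Generate the vertices one at a time. Immediately after its label, give each vertex an independent \emph{blueprint} $(L_0,R,L_1,\dots,L_R)$, with $R$ geometric and the $L_r$ Poisson$(2b)$. If the vertex is a donor, $L_0$ is the length of its list. If it receives a copy gate, $R$ is the number of trials and $L_1,\dots,L_R$ are the lengths of its own lists. The root uses only $L_1$. At most $\chi=1+R+\sum_{r=0}^RL_r$ vertices are anchored at it, and $\chi$ has an exponential moment.

Number the distinct labels in order of appearance. Draw an i.i.d.\ array of blueprints in advance, and give entry $(l,j)$ to the $j$th vertex bearing the $l$th label. This does not change the law of the circuit. The variables
\[
U_l=\sup_{k\ge0}\sum_{j\le k}(\chi_{lj}-2\E\chi)
\]
are i.i.d.\ with exponential tails. For small $\lambda>0$,
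\[
\E\exp\big(\lambda t^{-1/2}U_1^21\{U_1\le\sqrt t\}\big)\le1+\lambda t^{-1/2}\E[U_1^2e^{\lambda U_1}].
\]
Chernoff's bound, and a union bound for $\max_{l\le t}U_l>\sqrt t$, show that the event $\mathcal G=\{\sum_{l\le t}U_l^2\le Ct\}$ has probability at least $1-Ce^{-c\sqrt t}$.

\emph{Step 3: coincidences are rare.} Let $\tau^*$ be the first time that $\Phi$ exceeds $c_1t$, or $t$ if that is earlier. Put $x=x(\tau^*-1)$. Then $\|x\|^2\le t+2c_1t\le2t$, so the increments of $\Phi$ up to $\tau^*$ lie in $[0,\sqrt{2t}]$. Let $\Psi_\tau$ be the sum of their conditional means. Let $f_v$ be the sum of $\chi$ over the vertices labelled $v$ that precede $\tau^*$. A draw from row $v$ of $W$ adds at most $(Wx)_v$ to $\Psi$, and a draw from $H$ adds at most $t/s$. Therefore
\[
\Psi_{\tau^*}\le f'Wx+t^2/s\le\rho\|f\|\|x\|+1.
\]
Here we used Lemma \ref{lem:walk}, since $f$ and $x$ share a support of size at most $t\le s$. On $\mathcal G$,
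\[
\|f\|\le2\E\chi\,\|x\|+\Big(\sum_{l\le t}U_l^2\Big)^{1/2}\le C\sqrt t.
\]
So $\Psi_{\tau^*}\le C\rho t+1\le c_1t/4$ on $\mathcal G$ if $\eta$ is small. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\{(\Phi_\tau-2\Psi_\tau)/\sqrt{2t}\}$ stopped at $\tau^*$ is a supermartingale. It follows that
\[
\Pr(\Phi_t>c_1t,\ \mathcal G)\le\exp\{-c_1t/(2\sqrt{2t})\}.
\]

This proves the case $q=0$. For $q>0$, sum the tail bound over sizes up to $T$. Beyond $T$, use the Cauchy--Schwarz inequality and $|\cC_i|\le1+\xi_0+\dots+\xi_T$.
\end{proof}

We also need the number of gates to fall quickly with the generation. Embed the circuit in the \emph{full tree}, in which every slot receives a copy gate. Label $0$ is treated as absorbing. The shape of the full tree can be drawn before the labels, and its law does not depend on $i$. Given the shape, each label is drawn from its anchor's label. A vertex $k$ generations below another is between $k$ and $2k$ anchor steps from it. Let $D_k$ count a given vertex and its descendants within $k$ generations. Gate sizes have all moments, so $\E D_k^2\le C^k$ for $k\ge1$.

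\begin{lemma}\label{lem:depth}
The expected number $z_\ell$ of gates attached in generation $\ell$ of $\cC_i$ is at most $\delta^\ell$, where $\delta=C\rho^{1/4}$.
\end{lemma}

\begin{proof}
Let $\cF_\ell$ be generated by the full tree through generation $\ell$. It determines which vertices of that generation receive a gate in the circuit. Given $\cF_\ell$, the full subtrees below generation $\ell$ are independent. Let $k_0$ be the largest integer with $\rho^{k_0}\ge s^{-1/2}$. Then $k_0\ge8$, $h_k\le C\rho^k$ for $k\le k_0$, and $T\le\rho^{-2(k_0+1)/3}$.

Suppose that $a$, in generation $\ell\ge1$, receives a gate. Some earlier vertex $a'$ of the circuit has the same nonzero label. Their last common ancestor lies in generation $\ell-k$ for some $k\ge1$. We count such pairs in two cases.

\emph{Case $k\le k_0$.} The common ancestor has a gate. Condition on $\cF_{\ell-k}$ and on the shape below that ancestor, which contains at most $D_k^2$ candidate pairs. If $k=1$, the labels of a pair agree and are nonzero with probability at most $h_1$. If $k\ge2$, let $a_1$ be the child of the common ancestor that lies above $a$. Then $a'$ is not below $a_1$. Given all labels except those strictly below $a_1$, the label of $a$ results from at least $k-1$ further steps. The probability is then at most $h_{k-1}$. In both situations it is at most $C\rho^{k/2}$. This case contributes at most $z_{\ell-k}C^k\rho^{k/2}$.

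\emph{Case $k>k_0$.} The ancestor $a^*$ of $a$ in generation $\ell-k_0$ has a gate. Hence the circuit has at most $T$ vertices through that generation. The vertex $a'$ is either one of them, or lies at most $k_0$ generations below one of them that is in generation $\ell-k_0$ and differs from $a^*$. Given $\cF_{\ell-k_0}$, these candidates are independent of the subtree below $a^*$. This case contributes at most
\[
z_{\ell-k_0}\,T(\E D_{k_0})^2h_{k_0}\le z_{\ell-k_0}C^{k_0}\rho^{(k_0-2)/3}\le z_{\ell-k_0}C^{k_0}\rho^{k_0/4}.
\]

Altogether $z_\ell\le\sum_{k=1}^\ell(C\rho^{1/4})^kz_{\ell-k}$, with $z_0=1$. Induction gives $z_\ell\le(2C\rho^{1/4})^\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias}}

We begin with three bounds for the full tree, conditional on its shape. Write $\Pr_i$ when the root has label $i$, and $v(a)$ for the label of $a$. Let $a$ be in generation $\ell$, and let $j\in[N]$. Bounded column sums give
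\begin{equation}\label{eq:one}
\sum_i\Pr\nolimits_i\{v(a)=j\}\le B^{2\ell}.
\end{equation}
Given all earlier labels, $v(a)=j$ has probability at most $\omega$. Hence, for $a'$ earlier than $a$,
\begin{equation}\label{eq:two}
\sum_i\Pr\nolimits_i\{v(a')=v(a)=j\}\le\omega B^{2\ell}.
\end{equation}
Finally, if $a'$ precedes $a''$ and both lie in generations $0$ or $1$, then
\begin{equation}\label{eq:three}
\sum_i\Pr\nolimits_i\{v(a')=v(a'')\ne0,\ v(a)=j\}\le\omega B^{2\ell+2}.
\end{equation}
To verify \eqref{eq:three}, consider the chain of anchors from the root to $a$, including $a$. If $a''$ is not on it, draw $v(a'')$ after $v(a)$ and $v(a')$, and use \eqref{eq:one}. If $a''$ is on it, apply \eqref{eq:two} to each possible common label of $a'$ and $a''$. Then sum over that label, using the column sums of the steps from $a''$ to $a$.

Part (a). Start with the root gate and attach the copy gates one at a time, letting all slots without a gate read $P$. There are at most $T$ attachments. The output is affine in the input being replaced, with a bounded slope that is determined before the new gate is drawn. So attaching a gate at label $v$ changes the output, in conditional mean, by at most $C|\widetilde P_v(\theta)-P_v|$. Let $x_{v\ell}$ be the expected number of gates attached at label $v$ in generation $\ell$, summed over all roots. Then
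\[
\|\cR(P;\theta)\|\le C\sum_{\ell\ge1}\sum_vx_{v\ell}|\widetilde P_v(\theta)-P_v|.
\]
By \eqref{eq:two}, $\max_vx_{v\ell}\le C^\ell\omega$. By Lemma \ref{lem:depth}, $\sum_vx_{v\ell}\le N\delta^\ell$. Hence $\sum_vx_{v\ell}^2\le(C\delta)^\ell\omega N$. The Cauchy--Schwarz inequality and Lemma \ref{lem:copy} give (a) when $\delta$ is small.

Part (b). If $|\cC_i|\le T$, no $Y_j$ is read twice. Independence of the $Y_j$ then gives $\E_Y\psi_{\cC_i}(Y;\theta)=\psi_{\cC_i}(P;\theta)$ for all $\theta$. For larger circuits, use \eqref{eq:deriv} and Lemma \ref{lem:size} with $t=T$.

Part (d). Let $\mathcal E$ be the event that generation $1$ contains a repeated vertex. Then $\Pr_i(\mathcal E)\le\omega\E D_1^2$. Outside $\mathcal E$ the circuit is just its root gate, and contributes nothing to $\cR$. By \eqref{eq:deriv},
\[
\|\partial^q\cR\|\le C\sum_i\E[|\cC_i|^q1_{\mathcal E}].
\]
Split at $|\cC_i|=t$ and apply Lemma \ref{lem:size}.

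Part (c). Let $\mathcal E_{j\ell}$ be the event that label $j$ occurs in generation $\ell$ of the circuit. Changing $y_j$ affects a circuit's contribution to $\cR$ only on $\mathcal E\cap\bigcup_\ell\mathcal E_{j\ell}$. So
\[
\sup_y\|\Delta_j\partial^q\cR\|\le C\sum_{\ell\ge0}I_{j\ell},\qquad I_{j\ell}=\sum_i\E\big[|\cC_i|^q1_{\mathcal E\cap\mathcal E_{j\ell}}\big].
\]
By \eqref{eq:three},
\[
\sum_i\Pr\nolimits_i(\mathcal E\cap\mathcal E_{j\ell})\le\omega B^{2\ell+2}\,\E[D_1^2D_\ell]\le C_1^{\ell+1}\omega,
\]
where $C_1$ depends only on $B$. Generation $\ell$ is nonempty with probability at most $\delta^{(\ell-1)_+}$, by Lemma \ref{lem:depth}. Two applications of the Cauchy--Schwarz inequality, with Lemma \ref{lem:size}, give
\begin{align*}
\sum_jI_{j\ell}^2&\le C_1^{\ell+1}\omega\sum_i\E\big[|\cC_i|^{2q+1}1\{\text{generation $\ell$ is nonempty}\}\big]\\
&\le C\,C_1^{\ell}\,\delta^{(\ell-1)_+/2}\,\omega N.
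\end{align*}
For small $\delta$ the square roots are summable in $\ell$, and Minkowski's inequality proves (c).\qed

\subsection{Proof of Lemma \ref{lem:fluct}}

Put $e=Y-P$. We have $(u'J(Y)u)^{1/2}\le\|u\|_J+\|u\|\|We\|$, and $\|We\|$ has $L^4$ norm at most $C\sqrt{\omega N}$. This proves the bound for $J(Y)$. The contribution of $\cR$ to the other two bounds is controlled by Lemma \ref{lem:bias}(c), \eqref{F1} and \eqref{F3}. It remains to treat $m$.

Let $F_{ik}=y_i(1-y_k)\exp\{-Z_{ik}(y)'\theta/2\}$, and put
\[
\Gamma_{ikj}=1\{i=j\}+1\{k=j\}+W_{ij}+W_{kj}.
\]
The $y_j$-derivatives of $F_{ik}$ and $Z_{ik}(y)$ are at most $C\Gamma_{ikj}$ in norm. Define $x_i=\sum_kH_{ik}|u'Z_{ik}(y)|$. Then $\|x\|^2\le2u'J(y)u$, and
\begin{equation}\label{eq:grad}
\sum_j\Big(\sum_{i,k}H_{ik}\Gamma_{ikj}|u'Z_{ik}(y)|\Big)^2=4\|x+W'x\|^2\le Cu'J(y)u.
\end{equation}
Every term in a second $y_j$-derivative of $\partial^qm$ contains a factor $W_{ij}-W_{kj}$ or $1\{i=k=j\}$. That derivative is therefore at most $C\omega\sum_{i,k}H_{ik}\Gamma_{ikj}+CH_{jj}\le C\omega$. In \eqref{F1} we may thus replace the differences of $\partial^qm$ by its $y$-derivatives, at a cost of $C\omega\sqrt N\le C\sqrt{\omega N}$.

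For the Jacobian, note that
\[
u'\nabla m\,v=\frac12\sum_{i,k}H_{ik}F_{ik}\,\{u'Z_{ik}(y)\}\{v'Z_{ik}(y)\}.
\]
Further derivatives in $\theta$ multiply each term by a monomial in $Z_{ik}(y)$. By \eqref{eq:grad}, the $y$-gradient of each resulting function has norm at most
\[
C\|v\|\{u'J(y)u\}^{1/2}+C\|u\|\{v'J(y)v\}^{1/2}.
\]
The bound for $\nabla\nu$ follows from \eqref{F1} and \eqref{F3}.

Now take $\theta=\theta_0$. The $y$-gradient of $u'm=-\sum_{i,k}H_{ik}F_{ik}\,u'Z_{ik}(y)$ has two parts. The part from differentiating $F_{ik}$ is controlled by \eqref{eq:grad}. The other part is $-u_1W'\zeta(y)$, where
\[
\zeta_i(y)=\sum_kH_{ik}(F_{ik}-F_{ki}).
\]
Let $t_i=\exp\{Z_i(P)'\theta_0/2\}$. Replacing $Z_{ik}(Y)$ by $Z_{ik}(P)$ in the exponentials changes $\zeta(Y)$ by at most $C\|We\|$ in norm. Its $i$th coordinate becomes
\[
\frac{Y_i}{t_i}\sum_kH_{ik}t_k(1-Y_k)-(1-Y_i)t_i\sum_kH_{ik}\frac{Y_k}{t_k}.
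\]
Next replace $Y_k$ by $P_k$ inside the two sums. The norm of this change is at most $C\|H\|_F$ in $L^4$. What remains is affine in $Y_i$. It vanishes at $Y_i=P_i$, because $F_{ik}=F_{ki}=\sigma_i\sigma_k$ at $(P,\theta_0)$. It therefore equals $c_ie_i$ with bounded nonrandom $c_i$. The image of this vector under $W'$ has norm at most $C\|W\|_F$ in $L^4$. Altogether $\|W'\zeta(Y)\|$ has $L^4$ norm at most $C\sqrt{\omega N}$, and \eqref{F1} gives the bound for $u'\nu(\theta_0)$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75, 1--53.

Beskos, A., O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B} 68, 333--382.

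Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Boucheron, S., O. Bousquet, G. Lugosi and P. Massart (2005). Moment inequalities for functions of independent random variables. \emph{Annals of Probability} 33, 514--560.

Brock, W. A. and S. N. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68, 235--260.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47, 225--238.

Coman, D. and E. A. Poletsky (2003). Bernstein--Walsh inequalities and the exponential curve in $\mathbb C^2$. \emph{Proceedings of the American Mathematical Society} 131, 879--887.

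Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Dughmi, S., J. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Goel, S., R. Montenegro and P. Tetali (2006). Mixing time bounds via the spectral profile. \emph{Electronic Journal of Probability} 11, 1--26.

Gon\c calves, F. B., K. \L atuszy\'nski and G. O. Roberts (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Brazilian Journal of Probability and Statistics} 31, 732--745.

Huber, M. (2019). Designing perfect simulation algorithms using local correctness. arXiv:1907.06748.

Keane, M. S. and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.

Kojevnikov, D. and K. Song (2023). Econometric inference on a large Bayesian game with heterogeneous beliefs. \emph{Journal of Econometrics} 237; arXiv:1404.2015.

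Lee, L.-F., J. Li and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. \emph{Review of Economics and Statistics} 96, 402--417.

Leung, M. P. (2015). Two-step estimation of network-formation models with incomplete information. \emph{Journal of Econometrics} 188, 182--195.

Leung, M. P. (2019). Inference in models of discrete choice with social interactions using network data. arXiv:1911.07106.

Lin, Z., Z. Shi and Y. Zheng (2026). Social interactions models with latent structures. arXiv:2602.06435.

Lin, Z. and H. Xu (2017). Estimation of social-influence-dependent peer pressure in a large network game. \emph{Econometrics Journal} 20, S86--S102.

Menzel, K. (2016). Inference for games with many players. \emph{Review of Economic Studies} 83, 306--337.

Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.

Qi, S. (2026). Identification and estimation of social interactions in binary choice games with egocentric network data. arXiv:2612.07787.

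Volpe, O. (2026). Discrete choice with generalized social interactions. arXiv:2610.27324.

Vuffray, M., S. Misra, A. Lokhov and M. Chertkov (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{Advances in Neural Information Processing Systems} 29.

Xu, H. (2018). Social interactions in large networks: a game theoretic approach. \emph{International Economic Review} 59, 257--284.

\endgroup
\end{document}
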